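# Shared Parts of Coupled Tensors and the Arithmetic of the Scaling Parameter

Claude

*Autonomous unpublished manuscript*

**Latent scaled coupled norms split coupled tensors into a shared part and individual parts, with a parameter $\gamma$ setting the price of sharing. In this letter, we ask for which $\gamma$ the shared part is unique for all data, and how stable it is. The answer depends on the arithmetic of $\gamma^2$. For higher-order tensors with a coupled mode of size $n$, over most of the useful range of $\gamma$, uniqueness fails exactly when $\gamma^2$ is a fraction with denominator at most $n$. We prove a stability bound that needs no incoherence assumption. Its constant is given by a sum over the fractional parts of $\gamma^2,2\gamma^2,\dots,r\gamma^2$, where $r$ is the shared rank, and it is sharp up to an additive 1 when $\gamma\ge1$ lies in this range. We also determine, for any number of coupled tensors, exactly which $\gamma$ give stability independent of rank and size.**

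## 1 Introduction

Tensors that have a common mode are often analyzed together, both to predict missing elements and to find out what the sources share. Wimalawarne, Yamada, and Mamitsuka (2018) introduced convex *coupled norms* for such data. They later added a scaling parameter $\gamma$ and handled higher-order tensors through the square norm of Mu, Huang, Wright, and Goldfarb (2014); see Wimalawarne, Yamada, and Mamitsuka (2020).

The latent versions of these norms are defined by a minimization over splits of the data into a shared part and individual parts. Excess risk bounds use only the minimum value. A user who interprets the shared part depends on the minimizer, and the objective is not strictly convex. This raises a question that, to our knowledge, has not been studied: which $\gamma$ make the shared part unique and stable, whatever the data are?

In this letter, we answer this question. We give a necessary and sufficient condition on $\gamma$ for uniqueness (theorem 1), a stability bound with a matching lower bound (theorems 2 and 3), and a classification of the parameters with size-independent stability (theorem 4). We deduce an error bound for noisy data (theorem 5). We also show that the earlier three-mode latent norms admit no such uniqueness guarantee at any weights (theorem 6). Proofs are in the appendixes.

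We use the following notation. A calligraphic letter $\mathcal X$ denotes a tuple of $J\ge2$ real tensors, the $j$th of size $n\times m_j\times p_j$, with slices $X_{js}\in\mathbb R^{n\times p_j}$ for $s=1,\dots,m_j$. The *coupled unfolding* $X_{(1)}$ places all slices of all tensors side by side. The *square unfolding* $X_j\in\mathbb R^{m_jn\times p_j}$ stacks the slices of tensor $j$ vertically. Given matrices $\Lambda$ and $\Gamma=(\Gamma_j)$, the tuples $\Lambda\mathcal X$ and $\mathcal X\Gamma$ have slices $\Lambda X_{js}$ and $X_{js}\Gamma_j$. We write $\{t\}$ for the fractional part of $t$ and put $\alpha=\gamma^2$.

## 2 A Short Review on Latent Coupled Norms

The square norm of a higher-order tensor is the trace norm of the matrix whose rows are indexed by the first $v$ modes. We merge the coupled modes into one mode of size $n$, the other row modes into one of size $m_j$, and the column modes into one of size $p_j$. For positive weights $\gamma$ and $\lambda_j$, the latent scaled coupled norm is

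$$
\|\mathcal X\|_\gamma=\min_{\mathcal Z+\mathcal W=\mathcal X}\operatorname{cost}(\mathcal Z,\mathcal W),\qquad
\operatorname{cost}(\mathcal Z,\mathcal W)=\gamma\|Z_{(1)}\|_{\rm tr}+\sum_{j=1}^J\lambda_j\|W_j\|_{\rm tr}. \tag{2.1}
$$

We call $(\mathcal Z,\mathcal W)$ a *split* of $\mathcal X$ with *shared part* $\mathcal Z$. The split is *optimal* if it attains the minimum.

For $J=2$, equation 2.1 covers the norms with subscripts $([v],\mathrm L),([v'],\mathrm L)$ and $([v],\mathrm S),([v'],\mathrm S)$ in Wimalawarne et al. (2020, sections 4.2.3 and 4.2.4). The latent tensors returned by their completion model are an optimal split of the completed tensors. When all $m_j=1$, it is the joint and individual penalty of Park and Lock (2020) for matrices linked in one dimension.

If all $\lambda_j=1$ and $m_j=m$, the useful range is $1/m\le\alpha\le Jm$. Below this range everything is shared, and above it nothing is (see appendix A).

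## 3 Limitations of Existing Guarantees

**3.1 Uniqueness Is Known Only Case by Case.** For linked matrices, Lock, Park, and Hoadley (2022) proved uniqueness when the singular vectors of the computed parts are linearly independent. Lock (2024) extended this to other penalties. These results allow more sharing patterns than we consider, but the condition is only sufficient and concerns the solution. Hoheisel and Paquette (2022) gave an exact test for a single instance of trace norm minimization. None of these results identifies the weights that work for all data.

**3.2 Stability Requires Further Assumptions.** Error bounds for the parts of a convex decomposition usually assume that the parts are incoherent (Agarwal, Negahban, & Wainwright, 2012). For the latent trace norm, Tomioka and Suzuki (2013) bound each part in the spectral norms of the other unfoldings. General error bounds for trace norm problems assume strict complementarity and have constants that depend on the instance (Zhou & So, 2017).

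## 4 Resonant Scaling Parameters

For a block matrix $P$ with $q\times q$ blocks, let $\operatorname{Tr}_{\rm b}P$ be the sum of its diagonal blocks. A *resonance* of dimension $q\ge1$ is a family of orthogonal projections $P_j\in\mathbb R^{m_jq\times m_jq}$ with

$$
\sum_{j=1}^J\lambda_j^2\operatorname{Tr}_{\rm b}P_j=\gamma^2I_q. \tag{4.1}
$$

It *fits* if $q\le n$ and $\operatorname{rank}P_j\le p_j$ for all $j$.

**Theorem 1.** *Every $\mathcal X$ has a unique optimal split if and only if no resonance fits.*

*If some resonance fits, take one with the least $q$, and consider the tuples whose slices $X_{js}$ are supported on the first $q$ rows and the first $\operatorname{rank}P_j$ columns. This space has a nonempty open subset in which every tuple has infinitely many optimal splits.*

Taking traces in equation 4.1 gives $q\gamma^2=\sum_j\lambda_j^2\operatorname{rank}P_j$. Hence the split is always unique if $\gamma^2$ is outside the rational span of the $\lambda_j^2$. At a resonant $\gamma$, even generic data of the relevant ranks can be ambiguous.

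For two matrices, equation 4.1 forces $P_1$ and $P_2$ to commute, so only $\gamma^2\in\{\lambda_1^2,\lambda_2^2,\lambda_1^2+\lambda_2^2\}$ is resonant. The default weights of Lock et al. (2022), $\lambda_j=\sqrt n+\sqrt{p_j}$ and $\gamma=\sqrt n+\sqrt{p_1+p_2}$, avoid these values. Their independence condition can therefore be dropped for two matrices.

## 5 Theoretical Analysis of Stability

In this section, all $\lambda_j=1$. Any equal weights reduce to this case by rescaling.

We treat inexact optimization and perturbed data together. Let $(\mathcal Z,\mathcal W)$ be any split of $\mathcal X$, and let $(\mathcal Z',\mathcal W')$ be an optimal split of $\mathcal X'$. Define

$$
\begin{aligned}
L&=\gamma^{-1}\|Z_{(1)}\|_{\rm op}+\max_j\|W_j\|_{\rm op},\\
\epsilon&=\operatorname{cost}(\mathcal Z,\mathcal W)-\|\mathcal X\|_\gamma+2\|\mathcal X-\mathcal X'\|_\gamma,\\
\eta&=\sqrt{2L\epsilon}+\|\mathcal X-\mathcal X'\|_{\rm F}.
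\end{aligned} \tag{5.1}
$$

In particular, $\eta=0$ when both splits are optimal for the same data.

**5.1 A Sharp Bound in Terms of the Rank.** Let

$$
\psi(t)=\{t\}(1-\{t\}),\qquad S_r(\alpha)=\sum_{k=1}^r\frac1{\psi(k\alpha)}.
$$

The sum is infinite exactly when $\alpha$ is a fraction with denominator at most $r$.

**Theorem 2.** *Suppose that $\operatorname{rank}Z_{(1)}\le r$, and that either $\operatorname{rank}Z'_{(1)}\le r$ or $\sum_j\operatorname{rank}W_j\le r\alpha$. If $S_r(\alpha)<\infty$, then*

$$
\|Z_{(1)}-Z'_{(1)}\|_{\rm op}\le\Big(1+\gamma\sqrt{S_r(\alpha)}\Big)\,\eta. \tag{5.2}
$$

The rank hypothesis always holds with $r=n$. Its second alternative involves only the reference split $(\mathcal Z,\mathcal W)$. The next theorem shows that the arithmetic sum is the true condition number for higher-order tensors.

**Theorem 3.** *Let all $m_j=m\ge2$, and let $1/(m-1)\le\alpha\le Jm-1$. Assume that $n\alpha\ge\lceil r\alpha\rceil$ and $p_j\ge r\alpha/J$ for all $j$.*

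*(a) If $S_r(\alpha)<\infty$, the constant in equation 5.2 cannot be replaced by any number less than $\gamma\sqrt{S_r(\alpha)/\lceil1/\alpha\rceil}$, even when $\mathcal X=\mathcal X'$.*

*(b) There are tuples $\mathcal X$ and $\mathcal X'$ with optimal splits $(\mathcal X,0)$ and $(0,\mathcal X')$ such that $X_{(1)}$ has $r$ nonzero singular values, all equal to $\gamma$, and*

$$
\|\mathcal X-\mathcal X'\|_\gamma\le\|\mathcal X-\mathcal X'\|_{\rm F}=\sqrt{\lceil r\alpha\rceil-r\alpha}.
$$

For $1\le\alpha\le Jm-1$, the best constant thus lies between $\gamma\sqrt{S_r(\alpha)}$ and $\gamma\sqrt{S_r(\alpha)}+1$.

Part b shows that a small perturbation can turn entirely shared data into entirely individual data. With theorem 1, it also gives a simple criterion. If $\alpha$ is in the range of theorem 3 and $p_j\ge n\alpha/J$, then **the split is unique for all data if and only if $\gamma^2$ is not a fraction with denominator at most $n$.**

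**5.2 The Best Scaling Parameters.** Sums such as $S_r$ are classical in Diophantine approximation (see Beresnevich, Haynes, & Velani, 2020). One has

$$
\tfrac12\,r\ln r\le S_r(\alpha)\le\frac{2r(1+\ln r)}{c(\alpha)},\qquad c(\alpha)=\inf_{k\ge1}k\operatorname{dist}(k\alpha,\mathbb Z). \tag{5.3}
$$

Every quadratic irrational has $c(\alpha)>0$. In the range of theorem 3, the slowest possible growth of the stability constant is therefore $\sqrt{r\ln r}$. It is attained, for example, when $\gamma^2$ is a rational multiple of the golden ratio. Such values are dense, so a cross-validation grid can be drawn from them.

**5.3 Stability Independent of Rank and Size.** Let $\Sigma_N$ be the set of $\beta$ such that $\beta I$ is a sum of $N$ orthogonal projections on some nonzero complex Hilbert space. We use the following results of Kruglyak, Rabanovich, and Samoilenko (2002, 2003):

- $\Sigma_2=\{0,1,2\}$, $\Sigma_3=\{0,1,\frac32,2,3\}$, and $\Sigma_4$ consists of $2$ and the numbers $2\pm2/k$ for integers $k\ge1$.
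- For $N\ge5$, $\Sigma_N$ is the union of a set of rationals and the closed interval with endpoints $(N\pm\sqrt{N^2-4N})/2$.
- Every rational point of $\Sigma_N$ is realized in finite dimension.

**Theorem 4.** *Fix $\gamma$, $J$, and $m_j=m\ge1$, and let $n$ and the $p_j$ be arbitrary. Put $\Sigma=\Sigma_{Jm^2}$.*

*(a) If $m\gamma^2\notin\Sigma$, there is a constant $C=C(\gamma,J,m)$ such that $\|\mathcal Z-\mathcal Z'\|_{\rm F}\le C\eta$ for all sizes and all data. For two matrices and $1<\alpha<2$, one can take $C=1+\gamma\sqrt{2/\psi(\alpha)}$.*

*(b) If $m\gamma^2\in\Sigma$ is irrational, optimal splits are always unique, but there is no such constant.*

*(c) If $m\gamma^2\in\Sigma$ is rational, some data have infinitely many optimal splits.*

Table 1 lists the main cases. Two higher-order tensors behave like $2m^2$ matrices, which explains why they differ so much from two matrices.

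Table 1: Resonant Parameters When All Sizes Are Allowed.

| Coupled data | Resonant values of $\gamma^2$ | Does case b occur? |
|---|---|---|
| Two matrices | $1,\ 2$ | No |
| Three matrices | $1,\ \frac32,\ 2,\ 3$ | No |
| Four matrices | $2$ and the positive numbers $2\pm2/k$ | No |
| Five or more matrices | Include all rationals in an interval | Yes |
| Two tensors, $m\ge2$ | Include all rationals in $[\frac1{m-1},2m-1]$ | Yes |

**5.4 Noisy Observations.** Theorem 2 converts any error bound for the completed tensors into one for their shared part. With full observation, we obtain the following explicit form.

**Theorem 5.** *Let $\operatorname{rank}X_{(1)}\le r$, $\sum_j\operatorname{rank}X_j\le r\alpha$, and $S_r(\alpha)<\infty$. Let $(\mathcal Z,\mathcal W)$ be an optimal split of $\mathcal X$, with $L$ as in equation 5.1. Suppose that $\mathcal Y=\mathcal X+\tau\mathcal H$, where $\tau>0$, $\|H_{(1)}\|_{\rm op}\le\gamma$, and $\|H_j\|_{\rm op}\le1$ for all $j$. Then every minimizer $(\mathcal Z',\mathcal W')$ of $\frac12\|\mathcal Y-\mathcal Z'-\mathcal W'\|_{\rm F}^2+\tau\operatorname{cost}(\mathcal Z',\mathcal W')$ satisfies*

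$$
\|Z_{(1)}-Z'_{(1)}\|_{\rm op}\le\gamma\sqrt{5r}\,\Big(1+\gamma\sqrt{S_r(\alpha)}\Big)\Big(\sqrt{L\tau/2}+\tau\Big).
$$

For fixed $r$ and $\gamma$, the error relative to $L$ vanishes as $\tau/L\to0$. The target here is the split that the norm assigns to the noiseless data. Whether it equals a split planted by a generative model is a separate question.

## 6 Examples

**6.1 A Small Resonance.** Take three unit vectors in the plane at angles of $120^\circ$, viewed as three $2\times1$ matrices, with $\lambda_j=1$ and $\gamma^2=3/2$. Sharing everything and sharing nothing both cost 3, and both are optimal. By the proof of theorem 1, every nearby triple of plane vectors also has infinitely many optimal splits.

**6.2 A Dyadic Grid.** Consider two $20\times20\times20\times20$ tensors with $v=2$ and $\lambda_j=1$, and the grid $\gamma=2^{-8},\dots,2^8$. These are the sizes and grid that Wimalawarne et al. (2020) used in their simulations with overlapped norms. For the latent norm 2.1, every $\gamma\le1/8$ shares everything, and every $\gamma\ge8$ shares nothing. The other five values have $\gamma^2\in\{\frac1{16},\frac14,1,4,16\}$, and uniqueness fails at all five. Multiplying each $\gamma^2$ by the golden ratio restores uniqueness for all data.

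**6.3 The Square Root Is Necessary.** Take two $2\times2$ matrices with $\lambda_j=1$ and $1<\alpha<2$. Let $a=(1,\theta)^\top$, $b=(1,-\theta)^\top$, and $O=\operatorname{diag}(1,\pm1)$, where $\theta>0$ is small. The split

$$
\mathcal Z=(aa^\top O,\ \sqrt{\alpha-1}\,aa^\top),\qquad \mathcal W=(bb^\top O,\ 0)
$$

is optimal by lemma 2 below, with $\mathcal G=(O,\sqrt{\alpha-1}\,I)$. Changing the sign in $O$ moves the data by $4\theta^2$ and the shared part by at least $2\theta$. The exponent $1/2$ in equation 5.1 therefore cannot be improved.

**6.4 Three-Mode Latent Norms.** When the coupled matrix is zero, the three-mode latent coupled norms of Wimalawarne et al. (2018) reduce to a weighted latent trace norm. No choice of weights gives uniqueness at all sizes for this norm.

**Theorem 6.** *For any $\lambda_1,\lambda_2,\lambda_3>0$, there is a three-mode tensor $\mathcal T$ for which $\sum_k\lambda_k\|T^{(k)}_{(k)}\|_{\rm tr}$ has more than one minimizer subject to $\sum_k\mathcal T^{(k)}=\mathcal T$. Here the subscript $(k)$ denotes the mode-$k$ unfolding.*

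## 7 Conclusion

The scaling parameter of a latent coupled norm decides whether the shared part is well defined and how well it is conditioned. For higher-order tensors, both properties depend on how closely fractions with small denominators approximate $\gamma^2$. Quadratic irrationals give uniqueness for all data and the best possible order of growth in the rank.

Our stability results assume equal individual weights, and the constant in theorem 4a is explicit only for two matrices. Unequal weights and parts shared by only some of the tensors are natural next cases.

## Appendix A: Dual Certificates

For a tuple $\mathcal G$, put

$$
\rho=G_{(1)}G_{(1)}^\top=\sum_{j,s}G_{js}G_{js}^\top,\qquad \sigma_j=G_j^\top G_j=\sum_sG_{js}^\top G_{js}.
$$

Call $\mathcal G$ *feasible* if $\rho\preceq\alpha I$ and $\sigma_j\preceq\lambda_j^2I$ for all $j$. The dual ball of an infimal convolution of norms is the intersection of their dual balls. Hence $\|\mathcal X\|_\gamma$ is the maximum of $\langle\mathcal G,\mathcal X\rangle$ over feasible $\mathcal G$. We call a maximizer a *certificate* of $\mathcal X$.

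**Lemma 1.** *Let $A$ and $G$ be matrices of the same size with $\|G\|_{\rm op}\le\lambda$, and let $\Lambda=(AA^\top)^{1/2}/\lambda$. Then*

$$
\|A-\Lambda G\|_{\rm F}^2+\|\Lambda(\lambda^2I-GG^\top)^{1/2}\|_{\rm F}^2\le2\|\Lambda\|_{\rm op}\big(\lambda\|A\|_{\rm tr}-\langle G,A\rangle\big).
$$

**Proof.** Take the polar decomposition $A=\lambda\Lambda U$, where $UU^\top$ projects onto the range of $\Lambda$. Let

$$
M=(\lambda U-G)(\lambda U-G)^\top+\lambda^2I-GG^\top\succeq0.
$$

The left side of the inequality equals $\operatorname{tr}(\Lambda^2M)$, which is at most $\|\Lambda\|_{\rm op}\operatorname{tr}(\Lambda M)$. Expansion gives $\operatorname{tr}(\Lambda M)=2\lambda\|A\|_{\rm tr}-2\langle G,A\rangle$. $\square$

To each split we attach the matrices

$$
\Lambda=(Z_{(1)}Z_{(1)}^\top)^{1/2}/\gamma,\qquad \Gamma_j=(W_j^\top W_j)^{1/2}/\lambda_j. \tag{A.1}
$$

**Lemma 2.** *If $\mathcal G$ is a certificate of $\mathcal X$, every optimal split satisfies*

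$$
\mathcal Z=\Lambda\mathcal G,\quad \mathcal W=\mathcal G\Gamma,\quad \Lambda(\alpha I-\rho)=0,\quad \Gamma_j(\lambda_j^2I-\sigma_j)=0. \tag{A.2}
$$

*Conversely, suppose that equation A.2 holds for a feasible $\mathcal G$ and some $\Lambda,\Gamma_j\succeq0$. Then $(\mathcal Z,\mathcal W)$ is an optimal split of $\mathcal Z+\mathcal W$, with certificate $\mathcal G$.*

**Proof.** The slacks $\gamma\|Z_{(1)}\|_{\rm tr}-\langle\mathcal G,\mathcal Z\rangle$ and $\lambda_j\|W_j\|_{\rm tr}-\langle G_j,W_j\rangle$ are nonnegative. For an optimal split they sum to zero. Lemma 1, applied to $Z_{(1)}$ and to each $W_j^\top$, then gives equation A.2.

Conversely, equation A.2 implies equation A.1. So both the cost and $\langle\mathcal G,\mathcal Z+\mathcal W\rangle$ equal $\alpha\operatorname{tr}\Lambda+\sum_j\lambda_j^2\operatorname{tr}\Gamma_j$. $\square$

When $\lambda_j=1$ and $m_j=m$, feasibility gives $\|G_{js}\|_{\rm op}^2\le\min(1,\alpha)$. Thus $\rho\preceq JmI$ and $\sigma_j\preceq m\alpha I$. By equation A.2, $\mathcal Z=0$ if $\alpha>Jm$, and $\mathcal W=0$ if $\alpha<1/m$.

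## Appendix B: Uniqueness

**Proof of Theorem 1.** Suppose that $\mathcal X$ has two different optimal splits, and fix a certificate $\mathcal G$. Put $D=\Lambda-\Lambda'\ne0$ and $E_j=\Gamma_j'-\Gamma_j$. By lemma 2,

$$
DG_{js}=G_{js}E_j,\qquad D(\alpha I-\rho)=0,\qquad E_j(\lambda_j^2I-\sigma_j)=0.
$$

Let $d\ne0$ be an eigenvalue of $D$. Let the columns of $U$ and $V_j$ be orthonormal bases of the $d$-eigenspaces of $D$ and $E_j$, where $V_j$ may be empty. The first relation extends to polynomials in $D$ and $E_j$, so $UU^\top G_{js}=G_{js}V_jV_j^\top$. For $K_{js}=U^\top G_{js}V_j$, we obtain

$$
\sum_{j,s}K_{js}K_{js}^\top=U^\top\rho U=\alpha I,\qquad K_j^\top K_j=V_j^\top\sigma_jV_j=\lambda_j^2I.
$$

Thus $P_j=K_jK_j^\top/\lambda_j^2$ is a resonance that fits. Its dimension is the multiplicity of $d$.

Conversely, take a fitting resonance with the least $q$. Padding by zeros preserves equation A.2, so we may assume that $n=q$ and $p_j=\operatorname{rank}P_j$, omitting tensors with $p_j=0$. Write $P_j=K_jK_j^\top/\lambda_j^2$ with $K_j^\top K_j=\lambda_j^2I$. By lemma 2, $\mathcal K$ is its own certificate, and the splits $(t\mathcal K,(1-t)\mathcal K)$ with $0\le t\le1$ are optimal.

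These are the only optimal splits of $\mathcal K$. To see this, compare any optimal split with $(0,\mathcal K)$ as in the first paragraph. By minimality, each nonzero eigenvalue of $\Lambda$ has multiplicity $q$, so $\Lambda=tI$. The cost $(t+|1-t|)\alpha q$ then forces $t\le1$.

Optimal splits of bounded data are bounded, and limits of optimal splits are optimal. So for $\mathcal X$ near $\mathcal K$, every optimal split is near this segment. By equation A.1, it has $\Lambda\succ0$ or all $\Gamma_j\succ0$. Accordingly, a certificate $\mathcal G$ has $\rho=\alpha I$ or all $\sigma_j=\lambda_j^2I$. Each of these implies the other, since $\operatorname{tr}\rho=\sum_j\operatorname{tr}\sigma_j$ and $\alpha q=\sum_j\lambda_j^2p_j$.

By lemma 2, $(\mathcal Z+t\mathcal G,\mathcal W-t\mathcal G)$ is then optimal for all small $t<0$ in the first case and all small $t>0$ in the second. $\square$

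**Proof of Theorem 6.** Choose integers $a_k\ge\max_i\lambda_i^2/\min_i\lambda_i^2$ such that the numbers $w_k=a_k\lambda_k^2$ satisfy the triangle inequalities. For $\{k,l,i\}=\{1,2,3\}$, put $c_{kl}=(w_k+w_l-w_i)/2\ge0$. Then $c_{kl}+c_{ki}=w_k$.

In mode $k$, reserve disjoint index sets $A_k^+$ and $A_k^-$ of size $a_k$. For every ordered pair $k\ne l$ and every $(x,y)\in A_k^+\times A_l^-$, give $\mathcal T$ an entry $\sqrt{c_{kl}/(a_ka_l)}$. This entry has index $x$ in mode $k$, index $y$ in mode $l$, and a new index, used only once, in the third mode.

No two entries agree in two indices, so each $T_{(k)}T_{(k)}^\top$ is diagonal. Its diagonal equals $\lambda_k^2$ on $A_k^\pm$ and is at most $\min_i\lambda_i^2$ at the new indices. Hence $\|T_{(k)}\|_{\rm op}\le\lambda_k$, and every decomposition costs at least $\langle\mathcal T,\mathcal T\rangle$.

Let $\mathcal T^{(k)}$ be the part of $\mathcal T$ whose mode-$k$ index lies in $A_k^+$. These parts sum to $\mathcal T$ and cost $\sum_kw_k=\langle\mathcal T,\mathcal T\rangle$. The sets $A_k^-$ give a different decomposition with the same cost. $\square$

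## Appendix C: Bounds in Terms of the Rank

From now on, $\lambda_j=1$. For a feasible $\mathcal G$ and symmetric matrices $D$ and $E=(E_j)$, define

$$
Q=\|D\mathcal G-\mathcal GE\|_{\rm F}^2+\|D(\alpha I-\rho)^{1/2}\|_{\rm F}^2+\sum_j\|E_j(I-\sigma_j)^{1/2}\|_{\rm F}^2. \tag{C.1}
$$

**Lemma 3.** *In the setting of equation 5.1, let $\mathcal G$ be a certificate of $\mathcal X'$. Put $D=\Lambda-\Lambda'$ and $E_j=\Gamma_j'-\Gamma_j$. Define $\eta_{\mathcal G}$ like $\eta$, with $\epsilon$ replaced by $\epsilon_{\mathcal G}=\operatorname{cost}(\mathcal Z,\mathcal W)-\langle\mathcal G,\mathcal X\rangle$. Then*

$$
\eta_{\mathcal G}\le\eta,\qquad \sqrt Q\le\eta_{\mathcal G},\qquad \|\mathcal Z-\mathcal Z'-D\mathcal G\|_{\rm F}\le\eta_{\mathcal G}.
$$

**Proof.** The first bound follows from

$$
\langle\mathcal G,\mathcal X\rangle\ge\|\mathcal X'\|_\gamma-\|\mathcal X-\mathcal X'\|_\gamma\ge\|\mathcal X\|_\gamma-2\|\mathcal X-\mathcal X'\|_\gamma.
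$$

Write $\epsilon_{\mathcal G}=\epsilon_0+\epsilon_1$ for the slacks of $\mathcal Z$ and $\mathcal W$. Put $\mathcal R_0=\mathcal Z-\Lambda\mathcal G$ and $\mathcal R_1=\mathcal W-\mathcal G\Gamma$. Equation A.2 for the primed split gives

$$
\mathcal Z-\mathcal Z'=D\mathcal G+\mathcal R_0,\qquad D\mathcal G-\mathcal GE=\mathcal X-\mathcal X'-\mathcal R_0-\mathcal R_1.
$$

It also lets us replace $D$ by $\Lambda$ and $E_j$ by $-\Gamma_j$ in the last two terms of equation C.1. Regard $\sqrt Q$ as a Euclidean norm, and group $\mathcal R_0$ with the second term and $\mathcal R_1$ with the third. The triangle inequality, lemma 1, and the Cauchy–Schwarz inequality give

$$
\sqrt Q\le\|\mathcal X-\mathcal X'\|_{\rm F}+\sqrt{2\|\Lambda\|_{\rm op}\epsilon_0}+\sqrt{2\max_j\|\Gamma_j\|_{\rm op}\epsilon_1}\le\eta_{\mathcal G}.
$$

Lemma 1 also gives $\|\mathcal R_0\|_{\rm F}\le\eta_{\mathcal G}$. $\square$

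The next lemma is the central step. The top $k$ eigenvectors of $D$ carry mass $k\alpha$, while each eigenvector of an $E_j$ carries mass 1. The fractional mismatch must cross the $k$th spectral gap of $D$, and $Q$ pays for the crossing.

**Lemma 4.** *Let $S_r(\alpha)<\infty$. Suppose that $D$ has at most $r$ positive eigenvalues, or that the $E_j$ together have at most $r\alpha$ positive eigenvalues. Then the largest eigenvalue of $D$ is at most $\sqrt{S_r(\alpha)Q}$.*

**Proof.** Let $u_a$ be an orthonormal eigenbasis of $D$, with eigenvalues $d_1\ge d_2\ge\cdots$. We may assume $d_1>0$. Let $v_b$ run through orthonormal eigenbases of all the $E_j$, with eigenvalues $e_b$. For $v_b$ belonging to tensor $j$, put $\pi_{ab}=\sum_s(u_a^\top G_{js}v_b)^2$. By feasibility, $y_a=\alpha-\sum_b\pi_{ab}$ and $z_b=1-\sum_a\pi_{ab}$ are nonnegative. For a function $f$, define

$$
Q[f]=\sum_{a,b}\pi_{ab}\big(f(d_a)-f(e_b)\big)^2+\sum_ay_af(d_a)^2+\sum_bz_bf(e_b)^2.
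$$

Then $Q[f]=Q$ for $f(t)=t$.

Let $h$ be the smaller of $r$ and the number of positive $d_a$. Put $t_k=d_k$ for $k\le h$ and $t_{h+1}=0$. For $k\le h$, define

$$
g_k=t_k-t_{k+1},\qquad f_k(t)=\min\big(\max(t-t_{k+1},0),\,g_k\big).
$$

Each $f_k$ vanishes at 0. For $t\ge t'$, the increments $f_k(t)-f_k(t')$ are nonnegative and sum to at most $t-t'$. Hence $\sum_kQ[f_k]\le Q$. We claim that

$$
Q[f_k]\ge\psi(k\alpha)\,g_k^2. \tag{C.2}
$$

Given this, the Cauchy–Schwarz inequality yields $d_1=\sum_kg_k\le\sqrt{S_r(\alpha)Q}$.

To prove the claim, note that $\psi(t)\le t$ for $t\ge0$. Also, $\psi$ is subadditive: it has period 1, and for $s,t\in[0,1]$, the quantity $\psi(s)+\psi(t)-\psi(s+t)$ equals $2st$ or $2(1-s)(1-t)$.

Fix $k$ with $g_k>0$. Put $x_b=\sum_{a\le k}\pi_{ab}\in[0,1]$, $y=\sum_{a\le k}y_a$, and $\theta_b=f_k(e_b)/g_k$. Then $y+\sum_bx_b=k\alpha$, and $f_k(d_a)=g_k$ for $a\le k$.

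If $f_k(d_a)=0$ for all $a>k$, then

$$
\frac{Q[f_k]}{g_k^2}=y+\sum_b\big[x_b(1-\theta_b)^2+(1-x_b)\theta_b^2\big]\ge\psi(y)+\sum_b\psi(x_b)\ge\psi(k\alpha),
$$

because each bracket equals $x_b(1-x_b)+(\theta_b-x_b)^2$.

Otherwise, $k=r$ and $d_{r+1}>0$. By hypothesis, the number $w$ of positive $e_b$ is then at most $r\alpha$. Since $\theta_b=0$ when $e_b\le0$,

$$
\frac{Q[f_r]}{g_r^2}\ge y+\sum_{e_b\le0}x_b\ge r\alpha-w\ge\psi(r\alpha-w)=\psi(r\alpha).
$$

This proves equation C.2. $\square$

**Proof of Theorem 2.** Take $D$ and $E$ from lemma 3. The numbers of positive eigenvalues of $D$, $-D$, and $-E_j$ are at most the ranks of $Z_{(1)}$, $Z'_{(1)}$, and $W_j$, respectively. Lemma 4, applied to $(D,E)$ and to $(-D,-E)$, gives $\|D\|_{\rm op}\le\sqrt{S_r(\alpha)}\,\eta_{\mathcal G}$. Since $\|G_{(1)}\|_{\rm op}\le\gamma$, lemma 3 gives equation 5.2, even with $\eta_{\mathcal G}$ in place of $\eta$. $\square$

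**Proof of Theorem 3.** We use a tensor version of the spectral tetris construction (Casazza, Fickus, Mixon, Wang, & Zhou, 2011). Let $B=\lceil r\alpha\rceil$ and $\ell=\lceil1/\alpha\rceil$. For rows $a\le n$ and columns $b\le B$, let $\pi_{ab}$ be the length of $((a-1)\alpha,a\alpha)\cap(b-1,b)$. Every column sums to 1. Every row sums to at most $\alpha$, with equality for $a\le r$.

A column meets at most $\ell+1\le m$ rows. A row meets at most $\lceil\alpha\rceil+1\le Jm$ consecutive columns. Assign the columns cyclically to the $J$ tensors, so that tensor $j$ receives at most $\lceil B/J\rceil\le p_j$ of them. Within each tensor, the bipartite graph of pairs with $\pi_{ab}>0$ has degree at most $m$. By König's theorem, it has a proper edge coloring with $m$ colors.

Define $\mathcal G$ by placing $\sqrt{\pi_{ab}}$ at position $(a,b)$ of the slice given by the color. Each slice has at most one nonzero entry in each row and each column. Hence $\rho$ and the $\sigma_j$ are diagonal, and their nonzero entries are the row and column sums of $\pi$. In particular, $\mathcal G$ is feasible.

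For part a, put $g_k=1/\psi(k\alpha)$ and $\mu_a=\sum_{k=a}^rg_k$, so that $\mu_1=S_r(\alpha)$ and $\mu_a=0$ for $a>r$. For $t>0$, let

$$
\mathcal Z'=\operatorname{diag}(\mu)\,\mathcal G,\qquad \mathcal W'=t\,\mathcal G,\qquad \mathcal X=\mathcal X'=\mathcal Z'+\mathcal W'.
$$

This split is optimal by lemma 2, with $\Gamma_j'=t\sigma_j$. It has shared rank $r$ and $\|Z'_{(1)}\|_{\rm op}=\gamma S_r(\alpha)$. We compare it with $(\mathcal Z,\mathcal W)=(0,\mathcal X)$.

Let $\bar\mu_b$ and $\nu_b$ be the mean and variance of $\mu_a$ under the distribution $\pi_{\cdot b}$. The columns of each $X_j$ are orthogonal, and column $b$ has length

$$
\sqrt{(t+\bar\mu_b)^2+\nu_b}\le t+\bar\mu_b+\frac{\nu_b}{2t}.
$$

This length is also at most $t+\mu_1$. Since $\|\mathcal X\|_\gamma=\langle\mathcal G,\mathcal X\rangle=\sum_b(t+\bar\mu_b)$, we get $\epsilon\le\sum_b\nu_b/(2t)$ and $L\le t+\mu_1$.

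Now $\nu_b$ is the variance of $\sum_kg_k\mathbf 1[\xi<k\alpha]$ for $\xi$ uniform on $(b-1,b)$. The $k$th term is constant unless $k\alpha\in(b-1,b)$, in which case its variance is $g_k^2\psi(k\alpha)$. Each column has at most $\ell$ such terms, so $\sum_b\nu_b\le\ell S_r(\alpha)$. Therefore $\eta^2\le(1+\mu_1/t)\,\ell S_r(\alpha)$, and letting $t\to\infty$ proves part a.

For part b, let $\Lambda$ project onto the first $r$ rows, and take $\mathcal X=\Lambda\mathcal G$ and $\mathcal X'=\mathcal G$. Lemma 2 gives the stated optimal splits. The difference $\mathcal X'-\mathcal X$ lies in column $B$ alone and has squared length $B-r\alpha$. $\square$

**Proof of Equation 5.3.** The points $0,\alpha,\dots,r\alpha$ are separated by at least $c(\alpha)/r$ modulo 1. So the $i$th smallest of the numbers $\{k\alpha\}$, $1\le k\le r$, is at least $ic(\alpha)/r$, and the same holds for $1-\{k\alpha\}$. The upper bound follows from $1/\psi(t)=1/\{t\}+1/(1-\{t\})$.

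For each integer $1\le h\le r$, one of $h$ equal arcs contains at least $\lfloor r/h\rfloor+1$ of these $r+1$ points. Taking differences gives $\lfloor r/h\rfloor$ indices $k\le r$ with $\psi(k\alpha)\le1/h$. Hence $S_r(\alpha)\ge\sum_{h\le r}\lfloor r/h\rfloor\ge\frac12r\ln r$. $\square$

**Proof of Theorem 5.** As in Oymak and Hassibi (2016), we compare the noise with a subgradient. Let $U$ project onto the column space of $X_{(1)}$, and let $V_j$ project onto the row space of $X_j$. Multiplication by projections on either side preserves feasibility, so $\mathcal X$ has a certificate $\mathcal G^\circ$ with $\mathcal G^\circ=U\mathcal G^\circ V$. By equation A.2, $\operatorname{rank}Z_{(1)}\le r$ and $\sum_j\operatorname{rank}W_j\le r\alpha$.

Let $\mathcal G^*=\mathcal G^\circ+(I-U)\mathcal H(I-V)$. Its two terms are feasible and have orthogonal supports on both sides, so $\mathcal G^*$ is also a certificate of $\mathcal X$. Each of $U\mathcal H$, $\mathcal G^\circ$, and $(I-U)\mathcal HV$ has squared Frobenius norm at most $r\alpha$. Thus

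$$
\|\mathcal H-\mathcal G^*\|_{\rm F}^2=\|U\mathcal H-\mathcal G^\circ\|_{\rm F}^2+\|(I-U)\mathcal HV\|_{\rm F}^2\le5r\alpha.
$$

The minimizer is an optimal split of $\mathcal X'=\mathcal Z'+\mathcal W'$, and $\mathcal G=(\mathcal Y-\mathcal X')/\tau$ is a certificate of $\mathcal X'$. Since $\mathcal X'-\mathcal X=\tau(\mathcal H-\mathcal G)$,

$$
0\le\epsilon_{\mathcal G}=\langle\mathcal G^*-\mathcal G,\mathcal X\rangle\le\langle\mathcal G^*-\mathcal G,\mathcal X-\mathcal X'\rangle=\tau\langle\mathcal G-\mathcal G^*,\mathcal H-\mathcal G\rangle\le\frac\tau4\|\mathcal H-\mathcal G^*\|_{\rm F}^2.
$$

The last inner product is nonnegative, so $\|\mathcal H-\mathcal G\|_{\rm F}\le\|\mathcal H-\mathcal G^*\|_{\rm F}$. Hence $\eta_{\mathcal G}\le\sqrt{5r\alpha}\,(\sqrt{L\tau/2}+\tau)$. Equation 5.2, with $\eta_{\mathcal G}$ in place of $\eta$, completes the proof. $\square$

## Appendix D: Stability Independent of Rank and Size

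**Lemma 5.** *Let $H$ be a nonzero Hilbert space. If projections $P_j$ on $\mathbb C^m\otimes H$ satisfy $\sum_j\operatorname{Tr}_{\rm b}P_j=\alpha I$, then $m\alpha\in\Sigma_{Jm^2}$. Conversely, if $m\alpha$ is a rational point of $\Sigma_{Jm^2}$, then a resonance exists.*

**Proof.** Let $\omega=e^{2\pi i/m}$. Let $u$ be the cyclic shift and $v=\operatorname{diag}(1,\omega,\dots,\omega^{m-1})$, both acting on the factor $\mathbb C^m$. Summing conjugates by powers of $v$ removes the off-diagonal blocks, and $u$ permutes the diagonal blocks. Thus

$$
\sum_{a,b\in\mathbb Z_m}(u^av^b)P(u^av^b)^*=m\,I_m\otimes\operatorname{Tr}_{\rm b}P. \tag{D.1}
$$

Applying this to each $P_j$ writes $m\alpha I$ as a sum of $Jm^2$ projections.

Conversely, take $Jm^2$ projections $\Pi_{j,a,b}$ on a finite-dimensional space $H_0$ with sum $m\alpha I$. On $\ell^2(\mathbb Z_m^2)\otimes H_0$, define

$$
P_j=\bigoplus_{a,b}\Pi_{j,a,b},\qquad u\,\delta_{a,b}=\delta_{a+1,b},\qquad v\,\delta_{a,b}=\omega^a\delta_{a,b+1}.
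$$

Conjugation by $u^av^b$ translates the blocks of $P_j$, so the sum of all conjugates of all the $P_j$ is $m\alpha I$.

We have $u^m=v^m=I$ and $vu=\omega uv$, so $u$ permutes the eigenspaces of $v$ cyclically. This identifies the space with $\mathbb C^m\otimes H$, where $H=\ker(v-I)$, and $u$ and $v$ become the operators of the first paragraph. Equation D.1 gives $\sum_j\operatorname{Tr}_{\rm b}P_j=\alpha I$. Viewing $H$ as a real space gives a resonance. $\square$

**Proof of Theorem 4.** Part c follows from lemma 5 and theorem 1.

For part b, uniqueness follows from theorem 1. An irrational point of $\Sigma$ lies in an interval of positive length contained in $\Sigma$. By lemma 5, there are resonant values $\gamma'$ arbitrarily close to $\gamma$.

Take a tuple $\mathcal K$ with $K_{(1)}K_{(1)}^\top=\gamma'^2I_q$ and $K_j^\top K_j=I$. At the parameter $\gamma$, the splits $(\mathcal K,0)$ and $(0,\mathcal K)$ cost $\gamma\gamma'q$ and $\gamma'^2q$. The cheaper one is optimal, with certificate $\min(1,\gamma/\gamma')\mathcal K$. The other has $L\le1$ and $\epsilon=|\gamma-\gamma'|\gamma'q$. Hence

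$$
\frac{\|\mathcal Z-\mathcal Z'\|_{\rm F}^2}{\eta^2}\ge\frac{\gamma'}{2|\gamma-\gamma'|},
$$

which is unbounded as $\gamma'\to\gamma$.

For part a, it suffices to find $\kappa>0$ such that $Q\ge\kappa\|D\|_{\rm F}^2$ in equation C.1 at all sizes. Lemma 3 then gives $C=1+\gamma/\sqrt\kappa$. We take a limit of approximately tracial states, a device used by Mančinska, Prakash, and Schafhauser (2021) for quantum self-testing. Dykema, Paulsen, and Prakash (2019) likewise used the contrast between rational and irrational points of $\Sigma_5$ to study quantum correlations.

Put $P_j=G_jG_j^\top$, $\tilde D=I_m\otimes D$, and $R_j=\tilde DG_j-G_jE_j$. Then $0\preceq P_j\preceq I$, $\sum_j\operatorname{Tr}_{\rm b}P_j=\rho$, and

$$
\tilde DP_j-P_j\tilde D=R_jG_j^\top-G_jR_j^\top,\qquad \tilde D(P_j-P_j^2)=(R_j+G_jE_j)(I-\sigma_j)G_j^\top. \tag{D.2}
$$

Both matrices have Frobenius norm at most $2\sqrt Q$. Also, $\|D(\alpha I-\rho)\|_{\rm F}\le\gamma\sqrt Q$.

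If no $\kappa$ exists, take a sequence with $\|D\|_{\rm F}=1$ and $Q\to0$. Consider noncommutative polynomials $f$ in the $Jm^2$ blocks $P_j^{st}$, with the involution $(P_j^{st})^*=P_j^{ts}$. Along a subsequence, $\varphi(f)=\lim\operatorname{tr}(Df(P)D)$ exists for every $f$. The form $\langle f,g\rangle=\varphi(f^*g)$ is positive semidefinite, and $\varphi(1)=1$. Dividing out null vectors and completing gives a nonzero Hilbert space $H$. Each variable acts on $H$ by left multiplication as a contraction.

Let $h$ be a block of $P_j-P_j^2$ or the polynomial $\alpha-\sum_{j,s}P_j^{ss}$. The estimates above and their transposes give $\|h(P)D\|_{\rm F}\to0$. The first identity in equation D.2 gives $\|f(P)D-Df(P)\|_{\rm F}\to0$ for each fixed $f$. Hence $\|h(P)f(P)D\|_{\rm F}\to0$, so $h$ acts as zero on $H$. The variables therefore assemble into projections on $\mathbb C^m\otimes H$ whose block traces sum to $\alpha I$. Lemma 5 gives $m\alpha\in\Sigma$, a contradiction.

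It remains to find $\kappa$ for $J=2$, $m=1$, and $1<\alpha<2$. Let $\|D\|_{\rm F}=1$. For symmetric $A$ and $B$, define $(A,B)=\operatorname{tr}(|D|A|D|B)$. This symmetric form is nonnegative when $A,B\succeq0$, and $(I,I)=1$. Expanding equation C.1 and minimizing over the $E_j$ gives

$$
Q\ge\alpha-\sum_j\operatorname{tr}(DP_jDP_j)\ge Q_0:=\alpha-(P_1,P_1)-(P_2,P_2).
$$

The second inequality is seen in an eigenbasis of $D$. With $M=\alpha I-P_1-P_2\succeq0$, direct expansion gives

$$
\begin{aligned}
Q_0&=(P_1,I-P_1)+(P_2,I-P_2)+(M,I),\\
Q_0&=(\alpha-1)(2-\alpha)+2(I-P_1,I-P_2)+(M,P_1+P_2)-(2-\alpha)(M,I).
\end{aligned}
$$

Adding the two lines gives $2Q_0\ge(\alpha-1)(2-\alpha)=\psi(\alpha)$. So we may take $\kappa=\psi(\alpha)/2$. $\square$

## References

Agarwal, A., Negahban, S., & Wainwright, M. J. (2012). Noisy matrix decomposition via convex relaxation: Optimal rates in high dimensions. *Annals of Statistics*, 40(2), 1171–1197.

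Beresnevich, V., Haynes, A., & Velani, S. (2020). Sums of reciprocals of fractional parts and multiplicative Diophantine approximation. *Memoirs of the American Mathematical Society*, 263(1276).

Casazza, P. G., Fickus, M., Mixon, D. G., Wang, Y., & Zhou, Z. (2011). Constructing tight fusion frames. *Applied and Computational Harmonic Analysis*, 30(2), 175–187.

Dykema, K., Paulsen, V. I., & Prakash, J. (2019). Non-closure of the set of quantum correlations via graphs. *Communications in Mathematical Physics*, 365, 1125–1142.

Hoheisel, T., & Paquette, E. (2022). *Flatness of the nuclear norm sphere, simultaneous polarization, and uniqueness in nuclear norm minimization*. arXiv:2205.08442.

Kruglyak, S. A., Rabanovich, V. I., & Samoilenko, Yu. S. (2002). On sums of projections. *Functional Analysis and Its Applications*, 36(3), 182–195.

Kruglyak, S. A., Rabanovich, V. I., & Samoilenko, Yu. S. (2003). Decomposition of a scalar matrix into a sum of orthogonal projections. *Linear Algebra and Its Applications*, 370, 217–225.

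Lock, E. F. (2024). *Empirical Bayes linked matrix decomposition*. arXiv:2408.00237.

Lock, E. F., Park, J. Y., & Hoadley, K. A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. *Annals of Applied Statistics*, 16(1), 193–215.

Mančinska, L., Prakash, J., & Schafhauser, C. (2021). *Constant-sized robust self-tests for states and measurements of unbounded dimension*. arXiv:2103.01729.

Mu, C., Huang, B., Wright, J., & Goldfarb, D. (2014). Square deal: Lower bounds and improved relaxations for tensor recovery. In *Proceedings of the International Conference on Machine Learning*.

Oymak, S., & Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Foundations of Computational Mathematics*, 16(4), 965–1029.

Park, J. Y., & Lock, E. F. (2020). Integrative factorization of bidimensionally linked matrices. *Biometrics*, 76(1), 61–74.

Tomioka, R., & Suzuki, T. (2013). Convex tensor decomposition via structured Schatten norm regularization. In *Advances in neural information processing systems*, 26 (pp. 1331–1339).

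Wimalawarne, K., Yamada, M., & Mamitsuka, H. (2018). Convex coupled matrix and tensor completion. *Neural Computation*, 30(11), 3095–3127.

Wimalawarne, K., Yamada, M., & Mamitsuka, H. (2020). Scaled coupled norms and coupled higher-order tensor completion. *Neural Computation*, 32(2), 447–484.

Zhou, Z., & So, A. M.-C. (2017). A unified approach to error bounds for structured convex optimization problems. *Mathematical Programming*, 165, 689–728.
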